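# μP² Without Tensor Programs: Two Training Steps Determine the Perturbation Scaling of SAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wide neural network, Sharpness Aware Minimization (SAM) acts on all layers only if its perturbation is rescaled layer by layer. Haas, Xu, Cevher and Vankadara (2024) identified the unique stable rescaling with this property. Their proof writes training as a Tensor Program, computes its infinite-width limit, and invokes the classification of SGD parameterizations by Yang and Hu. We give a short proof that uses none of these steps. Upper bounds at all times follow from the triangle inequality for operator norms, and matching lower bounds follow from two training steps with a linear loss. Probability enters only at initialization. The argument covers all fixed input and output dimensions and every nonconstant activation with a bounded Lipschitz derivative. It also shows that the original existence claim needs correcting in two boundary cases, neither of which occurs for standard μP.

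## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient at weights that have first been moved uphill. With learning rate $\eta$, radius $\rho$ and current sample loss $\mathcal L_t$, its update is

$$W_{t+1}=W_t-\eta\nabla\mathcal L_t(W_t+\varepsilon_t),\qquad \varepsilon_t=\rho\,\frac{\nabla\mathcal L_t(W_t)}{\|\nabla\mathcal L_t(W_t)\|_F}.\tag{SAM}$$

We study it for multilayer perceptrons with $L$ hidden layers of width $n$,

$$x^0=\xi\in\mathbb R^{d_{\rm in}},\qquad h^l=W^lx^{l-1},\qquad x^l=\phi(h^l),\qquad f=h^{L+1}\in\mathbb R^{d_{\rm out}}.$$

Haas et al. (2024) showed that, as $n\to\infty$, a stable global scaling of $\rho$ perturbs at most the last layer effectively. Their main result (Theorem 11) determines when layerwise scaling can reach every layer, and shows that this scaling is unique. Combined with the Maximal Update Parameterization (μP) of Yang and Hu (2021), it defines μP².

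The theorem concerns orders of magnitude, whereas its proof derives the limiting law of every vector in two forward and two backward passes per step. We estimate the orders of magnitude directly.

**Contributions.**

1. We prove the theorem using two outside facts: the law of large numbers and the norm bound for a Gaussian matrix. The constraints on the SGD learning rates are derived along the way.
2. We replace the analysis of cancellations in the limit by two finite-width arguments. The *first* layer whose weight change is too large must blow up. Near initialization, all layers' perturbations move the output with the *same sign*.
3. We exhibit two boundary cases in which the published scaling is unstable, and prove the corrected statement in both.

## 2 Background and related work

**Sharpness Aware Minimization.** The definitions, the scaling exponents and the theorem are due to Haas et al. (2024). Their Appendix F.7 also explains the exponents through spectral norms, with the Tensor Program proof as justification. We know of no other proof.

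**Tensor Programs.** Yang and Hu (2021) classify SGD parameterizations through their limits, and exclude cancellations by taking small learning rates. Altrock and Dereich (2026) construct μP limits through operator representations and couplings, and Mosig García (2026) gives rates for backward passes. We need no limit of the training dynamics. We do use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011; for backward passes, Yang, 2020), but only on one vector per matrix, at initialization.

**Elementary scaling arguments.** Yang, Simon and Bernstein (2023) derive μP from operator norms and the alignment of rank-one updates with incoming activations. We take both ideas from them. Their elementary lower bounds assume that certain cancellations do not occur, and we prove the non-cancellation that we need. Lemma A.4 is a finite-step version of the positivity behind the feature speed formula of Chizat and Netrapalli (2024). Estimates near initialization such as Lemma A.2 are familiar from lazy training (Du et al., 2019; Allen-Zhu et al., 2019).

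## 3 SAM consists of rank-one moves of explicit size

Give the hidden spaces the inner product $\langle x,y\rangle=x^\top y/n$, and give the input and output spaces the Euclidean one. Write $|x|$ for the resulting norm, and $\|A\|$ and $A^*$ for the corresponding operator norm and adjoint. The map $g\otimes x:y\mapsto\langle x,y\rangle g$ has norm $|g||x|$. The Frobenius norm $\|\cdot\|_F$ is not normalized.

In this notation, backpropagation reads

$$g^{L+1}=\chi:=\nabla_f\mathcal L,\qquad p^l=(W^{l+1})^*g^{l+1},\qquad g^l=\phi'(h^l)\odot p^l,\tag{1}$$

and the derivative of the loss in a direction $\Delta$ is $\sum_l\langle g^l,\Delta^lx^{l-1}\rangle$. Put $e_1=-1$, $e_l=0$ for $2\le l\le L$, and $e_{L+1}=1$. The ordinary gradients then satisfy

$$\nabla_{W^l}\mathcal L=n^{e_l}\,g^l\otimes x^{l-1},\qquad \|\nabla_{W^l}\mathcal L\|_F=n^{e_l/2}\,|g^l|\,|x^{l-1}|.\tag{2}$$

Every perturbation and every update of layer $l$ is a multiple of such a gradient. Bounded operator norms therefore bound the next move, and the triangle inequality bounds the next operator norms. Lower bounds need more care, but one example suffices to refute stability or to establish effectiveness. We choose examples that stay near initialization.

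## 4 Sharpness Aware Minimization at large width

### 4.1 Characterization of stable and effective perturbations

All proofs are in the appendices.

**Assumptions.** The depth, $d_{\rm in}$, $d_{\rm out}$ and the time $t$ are fixed as $n\to\infty$, and the batch size is one. The activation $\phi$ is nonconstant, and $\phi'$ is bounded and Lipschitz. This includes the activations of Haas et al., namely tanh and $\sigma$-gelu, whose derivative is $\frac12(1+\operatorname{erf}(x/\sigma))$.

The symbols $O$ and $\Theta$ denote bounds with deterministic constants that hold almost surely for all large $n$. Vectors are measured in $|\cdot|$. When the output weights have variance $1/n$, the initial function stays random, and Haas et al. let constants depend on it. In that case we read the bounds on training trajectories as bounds in probability.

**Definition 1 ($bcd$-parameterization).** The entries of $W_0^l$ are independent $\mathcal N(0,n^{-2b_l})$. A *training routine* consists of $\eta,\rho\ge0$, samples $(\xi_t,y_t)$ and a continuously differentiable loss. It generates

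$$v_t^l=n^{-d_l}\nabla_{W^l}\mathcal L_t(W_t),\qquad \varepsilon_t=\rho n^{-d}\,v_t/N_t,\qquad \tilde W_t=W_t+\varepsilon_t,$$

$$W_{t+1}^l=W_t^l-\eta n^{-c_l}\nabla_{W^l}\mathcal L_t(\tilde W_t),$$

where $N_t=\|v_t\|_F$.

Abbreviate $b=b_{L+1}$, $c=c_{L+1}$, $m=\min(b,c)$ and $a=d+d_{L+1}$. Define

$$q_l=d_l-\tfrac12e_l+(m-1)\,\mathbb I(l\le L),\qquad s_l=d+q_l-\tfrac12e_l.\tag{3}$$

These will be the decay exponents of $\|v_t^l\|_F$ and $\|\varepsilon_t^l\|$. Note that $s_{L+1}=a-1$.

**The denominator.** A common shift of the $d_l$ does not change the algorithm. Haas et al. (Definition 4 and Appendix D) fix the shift by $\min_lq_l=0$ and require $N_t=\Theta(1)$. We keep both conventions. A statement about an iterate thus refers to the routines for which the denominators used to compute it are $\Theta(1)$. No denominator is used when $\rho=0$.

Our proofs also allow $N_t=\|v_t\|_F+\kappa_t$ with arbitrary constants $\kappa_t\ge0$. The definition of Haas et al. has $\kappa_t=0$, and their code has $\kappa_t=10^{-12}$. We make one proviso: **if $b>c$, then $\kappa_0>0$.** Proposition 8 shows that the main theorem is false without it.

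**Definition 2 (Stability).** A parameterization is *stable* if both of the following hold.

1. At every nonzero input, $h_0^l,x_0^l=\Theta(1)$ for $l\le L$, and $\mathbb E|f_0|^2=O(1)$.
2. For every routine, time $t\ge0$ and input, all $h^l$, $x^l$ and $f$ are $O(1)$ at both $W_t$ and $\tilde W_t$.

**Definition 3 (Effective perturbations).** A stable parameterization *effectively perturbs layer $l$* if $\varepsilon_t^l\,x^{l-1}(\tilde W_t)=\Theta(1)$ for some routine, time $t\ge1$ and input.

**Theorem 4 (Stability conditions).** Every stable parameterization has $b_1=0$, $b_l=1/2$ for $2\le l\le L$, $b\ge1/2$, and

$$\min(a,c)\ge\min(b,1),\qquad s_l\ge0,\qquad c_l-e_l+\min(a,b,c)\ge1\qquad(l\le L).\tag{S}$$

If $b\ge1$, these conditions are also sufficient.

**Theorem 5 (Effective perturbation characterization).** In a stable parameterization, $s_{L+1}\ge0$ and $s_l\ge\max(0,1-b)$ for $l\le L$. A layer $l\le L+1$ is effectively perturbed if and only if $s_l=0$.

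### 4.2 Maximal Perturbation Parameterization

**Theorem 6 (Main theorem).** Take any stable $bcd$-parameterization, keep its $b_l$ and $c_l$, and let $d$ and the $d_l$ vary.

**(a)** If $b<1$, no stable choice effectively perturbs a layer $l\le L$.

**(b)** If $b\ge1$, a stable choice effectively perturbs all layers if and only if, up to the common shift,

$$d=-\tfrac12,\qquad d_l=\begin{cases}\frac12-m,&l=1,\\ \frac32-m,&2\le l\le L,\\ \frac32,&l=L+1.\end{cases}\tag{MPP}$$

**(c)** If $b\ge1$, the choice (MPP) is stable if and only if $c_l\ge e_l$ for all $l\le L$. This holds automatically when $m=1$. The only other possibility is $m>1$, and then the given network is trivial: $f(\xi;W_t)\to0$ for all $t$ and $\xi$.

Standard μP has $b=1$ and $c_l=e_l$ for all $l$. The theorem then gives $d=-1/2$ and $d_l=e_l+1/2$, which is μP². Under a stable (MPP), Lemma A.5 also gives $\|v_t^l\|_F=O(n^{-1/2})$ for $l\ge2$, so only the first layer contributes to the gradient norm in the limit.

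**Corollary 7 (Global scaling).** In a stable parameterization with all $d_l$ equal, $\|\varepsilon_t^l\|\to0$ for $l\le L$. The last layer is effectively perturbed if and only if $d=1/2$.

### 4.3 Two boundary cases

Theorem 6 is Theorem 11 of Haas et al. with two qualifications: the proviso on $\kappa_0$, and the condition in (c) for trivial networks. Neither can be dropped.

**Proposition 8 (Both qualifications are necessary).** Let $b_1=0$ and $b_l=1/2$ for $2\le l\le L$.

**(a)** If $b>c\ge1$ and $\kappa_0=0$, then under (MPP) there is a routine with nonzero inputs for which $N_0\to0$ and $|f(\xi_0;\tilde W_0)|\to\infty$.

**(b)** There is a stable parameterization with $b=c=2$ that becomes unstable when its perturbation exponents are replaced by (MPP).

**Remark 9 (The convention $N_t=\Theta(1)$).** This is a hypothesis here, as in Haas et al., and some such hypothesis is needed. Under a stable (MPP), it holds for every routine when all $\kappa_t>0$. When $\kappa_t=0$ and $b\le c$, the stability bounds hold without it for nonzero inputs, arbitrary $\rho$ and small $\eta$. For comparison, Haas et al. (Appendix E.3) exclude cancellations for small $\eta$ and small $\rho$. Appendix B proves these claims.

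## 5 Future work

Our argument yields the scaling exponents but not the limiting dynamics, which Haas et al. also compute. It also leaves open whether the unregularized denominator stays bounded below at large learning rates when the inputs and loss derivatives do. The non-degeneracy results of Chen et al. (2025) for μP may help with this question.

## Appendix A. Proof of main results

We use two standard facts.

- **(F1)** The largest singular value of a $k\times k'$ standard Gaussian matrix exceeds $\sqrt k+\sqrt{k'}+r$ with probability at most $2e^{-r^2/2}$ (Vershynin, 2012, Corollary 5.35).
- **(F2)** The average of $n$ independent copies of a fixed variable with finite fourth moment converges almost surely to its mean, however the samples for different $n$ are coupled. This is the fourth-moment bound followed by Borel–Cantelli.

Fix an input $\xi\ne0$. We write $X\lesssim Y$ if $X\le CY$ almost surely for all large $n$. Here $C$ is deterministic and does not depend on $\delta,\eta,\rho$ or on the vectors and weights being quantified. We write $\asymp$ for two-sided bounds, and $|x|_4=(\frac1n\sum_ix_i^4)^{1/4}$.

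### A.1 First forward and backward pass

Let $\hat x^l=x_0^l/|x_0^l|$, or a fixed unit vector if $x_0^l=0$. For $l\le L$,

$$h_0^l=n^{\mathbb I(l>1)/2-b_l}\,|x_0^{l-1}|\,z^l,$$

where $z^l=n^{b_l-\mathbb I(l>1)/2}W_0^l\hat x^{l-1}$ is a standard Gaussian vector independent of the earlier layers. Since $|z^l|\to1$, stability forces $b_1=0$ and $b_l=1/2$ for $2\le l\le L$. We assume these values from now on.

By (F2) and the Lipschitz property of $\phi$, we have $|x_0^l|\to\nu_l$, where $\nu_0=|\xi|$ and $\nu_l^2=\mathbb E\,\phi(\nu_{l-1}z)^2>0$ for $z\sim\mathcal N(0,1)$. Moreover,

$$\mathbb E|f_0|^2=d_{\rm out}\,n^{1-2b}\,\mathbb E|x_0^L|^2\asymp n^{1-2b},$$

by the at most linear growth of $\phi$ and Fatou's lemma. Condition 1 of Definition 2 therefore holds exactly when $b\ge1/2$. Finally, (F1) with $r=\sqrt n$ gives

$$\|W_0^l\|\lesssim1\quad(l\le L),\qquad \|W_0^{L+1}\|\lesssim n^{1-b}.$$

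For $p\in\mathbb R^n$, let $p^l(W,p)$ and $g^l(W,p)$ be the vectors obtained by running (1) from $p^L=p$. The $n\times d_{\rm out}$ matrix $Z=n^{b-1}(W_0^{L+1})^*$ is standard Gaussian. Let $E$ be the span of its columns and $x_0^L$.

**Lemma A.1 (Backward pass at initialization).** For all $p=Z\alpha+\lambda x_0^L\in E$ and $l\le L$,

$$|g^l(W_0,p)|\asymp|p^l(W_0,p)|_4\asymp|p|\asymp|\alpha|+|\lambda|.$$

*Proof.* Let $\zeta_1,\dots,\zeta_k$ be a fixed number of independent standard Gaussian vectors, independent of the forward pass. Consider the Gram matrix of the vectors $\phi'(h_0^l)\odot\zeta_i$ and $\phi'(h_0^l)\odot x_0^l$. Replacing $h_0^l$ by $\nu_{l-1}z^l$ changes it by $o(1)$, so by (F2) it converges to a diagonal matrix. The diagonal is positive, because neither $\phi'$ nor $\phi\phi'$ vanishes identically. Also $|\zeta_i|_4,|x_0^l|_4\lesssim1$. Hence every $y=\sum_i\alpha_i\zeta_i+\lambda x_0^l$ satisfies

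$$|\alpha|+|\lambda|\lesssim|\phi'(h_0^l)\odot y|\lesssim|y|\le|y|_4\lesssim|\alpha|+|\lambda|.\tag{4}$$

This proves the case $l=L$. It remains to show that each backward step again produces a vector of this form.

For $2\le l\le L$, resample the action of $W_0^l$ on $\hat x^{l-1}$. That is, take a fresh standard Gaussian vector $\bar z^l$ and put

$$G^l=W_0^l+(\bar z^l-z^l)\otimes\hat x^{l-1}.$$

Given the earlier layers, $G^l$ has the law of $W_0^l$ and is independent of $z^l$. Thus $Z$, the $z^l$ and the $G^l$ are mutually independent. The forward pass depends only on the $z^l$, and $\bar z^l=G^l\hat x^{l-1}$. We have

$$p^{l-1}=(G^l)^*g^l+\langle z^l-\bar z^l,g^l\rangle\,\hat x^{l-1}.$$

The space $\{g^l(W_0,p):p\in E\}$ is determined by $Z$, the $z^j$ and $G^{l+1},\dots,G^L$. Using only these variables, choose $d_{\rm out}+1$ orthonormal vectors whose span contains it. Then $(G^l)^*$ maps them to independent standard Gaussian vectors $\zeta_i$, independent of the forward pass. Consequently

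$$p^{l-1}=\sum_i\alpha_i'\zeta_i+\lambda'x_0^{l-1},\qquad|\alpha'|=|g^l|,\qquad|\lambda'|\lesssim|g^l|.$$

By (4), $|g^{l-1}|\asymp|p^{l-1}|_4\asymp|g^l|$, and downward induction finishes the proof. ∎

Call $W$ *$\delta$-close* if $\|W^l-W_0^l\|\le\delta$ for all $l\le L$. This places no condition on the output layer.

**Lemma A.2 (Both passes near initialization).** Let $W$ be $\delta$-close with $\delta\le1$. Let $p\in E$ and $|\bar p-p|\le\delta|p|$. Then, for $l\le L$,

$$|x^l(W)-x_0^l|\lesssim\delta,\qquad|g^l(W,\bar p)-g^l(W_0,p)|\lesssim\sqrt\delta\,|p|.$$

The first bound needs closeness only in layers $1,\dots,l$.

*Proof.* Use bars for quantities at $(W,\bar p)$, and no bars for those at $(W_0,p)$. The identity

$$\bar h^l-h^l=W^l(\bar x^{l-1}-x^{l-1})+(W^l-W_0^l)x^{l-1}$$

gives $|\bar h^l-h^l|+|\bar x^l-x^l|\lesssim\delta$ by induction. Since $\phi'$ is bounded and Lipschitz, $|\phi'(r)-\phi'(r')|^4\le C|r-r'|^2$. Hence $|\phi'(\bar h^l)-\phi'(h^l)|_4\lesssim\sqrt\delta$. Hölder's inequality and (1) now give

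$$|\bar g^l-g^l|\lesssim|\bar p^l-p^l|+\sqrt\delta\,|p^l|_4,\qquad|\bar p^{l-1}-p^{l-1}|\lesssim|\bar g^l-g^l|+\delta|g^l|.$$

Apply Lemma A.1 and induct downward. ∎

### A.2 The first two training steps

The *test routines* use the input $\xi_t=\xi$ at every step and the loss $\langle u,f\rangle$ for a fixed unit vector $u$. They have a small $\eta>0$ and $\rho\in\{0,\eta^2\}$. Thus $\chi=u$ throughout.

For $\delta$ below a fixed constant, the preceding lemmas have two consequences.

*Alignment.* Suppose $W$ and $W'$ are $\delta$-close in the layers below $l$. Then $x^{l-1}(W)$ and $x^{l-1}(W')$ are both near $x_0^{l-1}$, so their inner product is $\asymp1$. By (2), every multiple $\Delta^l$ of $\nabla_{W^l}\mathcal L(W')$ satisfies

$$|\Delta^lx^{l-1}(W)|\asymp\|\Delta^l\|.\tag{5}$$

*Gradient size.* Suppose $W$ and $W'$ are $\delta$-close and $W^{L+1}=W_0^{L+1}+\lambda\,u\otimes x^L(W')$. The backward pass at $W$ starts from $n^{1-b}Zu+\lambda x^L(W')$. This vector differs from $p=n^{1-b}Zu+\lambda x_0^L\in E$ by $\lesssim\delta|\lambda|\lesssim\delta|p|$. Therefore

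$$|g^l(W)|\asymp n^{1-b}+|\lambda|\qquad(l\le L).\tag{6}$$

**Lemma A.3 (The first oversized layer blows up).** A stable parameterization satisfies (S), and effectively perturbs every layer with $s_l=0$.

*Proof.* Consider the following moves $W\to W+\Delta$ of the test routines. We show, one row at a time, that the sizes are as listed up to $\asymp$, and that the new weights are $C\eta$-close with $C$ independent of $\eta$.

| Row | Move | Gradient taken at | $\lVert\Delta^l\rVert$ for $l\le L$ | $\lVert\Delta^{L+1}\rVert$ |
|---|---|---|---|---|
| 1 | $W_0\to\tilde W_0$ | $W_0$ | $\rho\,n^{e_l-d-d_l}\,n^{1-b}$ | $\rho\,n^{1-a}$ |
| 2 | $W_0\to W_1$ | $\tilde W_0$ | $\eta\,n^{e_l-c_l}(n^{1-b}+\rho n^{1-a})$ | $\eta\,n^{1-c}$ |
| 3 | $W_1\to\tilde W_1$ | $W_1$ | $\frac{\rho}{N_1}\,n^{e_l-d-d_l}(n^{1-b}+\eta n^{1-c})$ | $\frac{\rho}{N_1}\,n^{1-a}$ |
| 4 | $W_1\to W_2$, for $\rho=0$ only | $W_1$ | $\eta\,n^{e_l-c_l}(n^{1-b}+\eta n^{1-c})$ | $\eta\,n^{1-c}$ |

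*Sizes.* Each gradient is taken at $W_0$ or at weights from an earlier row, so (6) applies. We have $\lambda=0$ at $W_0$, $\lambda=\rho n^{1-a}/N_0$ at $\tilde W_0$, and $\lambda=-\eta n^{1-c}$ at $W_1$. The entries then follow from (2), once the denominators are controlled.

By (2), (3) and (6), $\|v_0^l\|_F\lesssim n^{-q_l}$, with $\asymp$ if $b\le c$. Since $\min_lq_l=0$, and $\kappa_0>0$ if $b>c$, we get $N_0\asymp1$. After row 2, the same formulas give $\eta n^{-q_l}\lesssim\|v_1^l\|_F\lesssim n^{-q_l}$, so $\eta\lesssim N_1\lesssim1$. In particular, the denominator convention holds for every listed iterate.

*Closeness.* Each nonzero entry is a sum of at most two powers of $n$, with positive coefficients between $\eta^3$ and $\eta$ up to constants. It therefore either is $\lesssim\eta$ or tends to infinity.

Suppose that an entry with $l\le L$ in the current row tends to infinity, and take the smallest such $l$. Then $W+\Delta$ is $C\eta$-close below layer $l$. In

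$$h^l(W+\Delta)=W^lx^{l-1}(W+\Delta)+\Delta^lx^{l-1}(W+\Delta),\tag{7}$$

the first term is bounded, while the second diverges by (5). This contradicts stability. So all entries with $l\le L$ are $\lesssim\eta$, and $W+\Delta$ is $C\eta$-close. Only finitely many constants occur, so one sufficiently small $\eta$ serves for all rows.

*Exponents.* Row 3 gives $s_l\ge0$ for $l\le L$. Rows 2 and 4 give $c_l-e_l+\min(a,b,c)\ge1$.

Now take $l=L+1$ in (7), for rows 1 and 2. The left side is $O(1)$ and the first term is $O(n^{1-b})$. By (5), neither $1-a$ nor $1-c$ can exceed $\max(0,1-b)$. This completes (S).

Finally, if $s_l=0$, then row 3 with $\rho=\eta^2$ gives $\|\varepsilon_1^l\|=\Theta(1)$. By (5), layer $l$ is effectively perturbed at time $1$. ∎

**Lemma A.4 (Output perturbations do not cancel).** If the parameterization is stable and $b<1$, then $s_{L+1}\ge0$ and $s_l\ge1-b$ for $l\le L$.

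*Proof.* By (S), $a,c\ge b$, so $m=b$. Use the test routine with $\rho=\eta^2$. For $0\le\tau\le1$, let $g^l_{(\tau)}$ and $x^l_{(\tau)}$ be the vectors at $W_0+\tau\varepsilon_0$.

By row 1, these weights are $C\rho$-close, and $\|\varepsilon_0^{L+1}\|\lesssim\rho n^{1-b}$. Lemmas A.1 and A.2 with $p=n^{1-b}Zu$ show that $g^l_{(\tau)}$ and $x^l_{(\tau)}$ agree with their initial values up to relative error $C\sqrt\rho$, uniformly in $\tau$.

Write $\varepsilon_0^l=\gamma_l\,g_0^l\otimes x_0^{l-1}$, where $\gamma_l>0$. For small $\rho$,

$$\begin{aligned}\langle u,f(\tilde W_0)-f(W_0)\rangle&=\int_0^1\sum_{l=1}^{L+1}\gamma_l\,\langle g^l_{(\tau)},g_0^l\rangle\,\langle x_0^{l-1},x^{l-1}_{(\tau)}\rangle\,d\tau\\&\ge\frac12\sum_{l=1}^{L+1}\|\varepsilon_0^l\|\,|g_0^l|\,|x_0^{l-1}|\\&\asymp\rho\Big(n^{-s_{L+1}}+\sum_{l\le L}n^{1-b-s_l}\Big).\end{aligned}$$

The left side is $O(1)$ by stability, so no exponent in the last line is positive. ∎

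### A.3 The $t$-th training step

**Lemma A.5 (Upper bounds at all times).** Assume (S), and assume either stability or $b\ge1$. Then, for every routine and every $t$, the norms $\|W_t^l\|$ and $\|\tilde W_t^l\|$ are $O(1)$ for $l\le L$, and

$$\|W_t^{L+1}\|=O(n^{1-m}),\qquad\|\tilde W_t^{L+1}\|=O(n^{1-\min(a,b,c)}).$$

Moreover, $\|v_t^l\|_F=O(n^{-q_l})$ and $\|\varepsilon_t^l\|=O(n^{-s_l})$ for all $l\le L+1$.

*Proof.* The bounds on $W_t$ hold at $t=0$. Suppose that they hold at time $t$. Since $\phi$ is Lipschitz, all hidden vectors at $W_t$ are $O(1)$. The output is also $O(1)$, either by stability or because $b\ge1$ and (S) give $a,c\ge1$. Continuity of the loss derivative gives $\chi=O(1)$, and (1) gives $g^l=O(n^{1-m})$ for $l\le L$.

By (2) and (3), $\|v_t^l\|_F=O(n^{-q_l})$. Since $1/N_t=O(1)$, also $\|\varepsilon_t^l\|=O(n^{-s_l})$. The triangle inequality and (S) give the bounds on $\tilde W_t$.

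The same reasoning at $\tilde W_t$ gives $\chi=O(1)$ and $g^l=O(n^{1-\min(a,b,c)})$ there. By (2) and (S),

$$\|W_{t+1}^l-W_t^l\|=O(n^{e_l-c_l+1-\min(a,b,c)})=O(1)\qquad(l\le L),$$

and $\|W_{t+1}^{L+1}-W_t^{L+1}\|=O(n^{1-c})$. This closes the induction. ∎

This proof uses finitely many sums, products and continuous maps, so it is equally valid for bounds in probability. The divergences in Lemmas A.3 and A.4 are almost sure, so they contradict either form of boundedness. The case $b=1/2$ is therefore covered.

### A.4 Concluding the proof of all main results

*Proof of Theorem 4.* Necessity follows from Section A.1 and Lemma A.3. If $b\ge1$, then (S) gives $a,c\ge1$. Lemma A.5 then bounds the operator norm of every layer of $W_t$ and $\tilde W_t$, and hence every forward pass. ∎

*Proof of Theorem 5.* The inequalities follow from (S) if $b\ge1$, and from Lemma A.4 if $b<1$. If $s_l=0$, layer $l$ is effectively perturbed by Lemma A.3. If $s_l>0$, Lemma A.5 gives $\varepsilon_t^lx^{l-1}(\tilde W_t)=O(n^{-s_l})$ for every routine, time and input, so it is not. ∎

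*Proof of Theorem 6.*

(a) Theorem 5 gives $s_l\ge1-b>0$ for $l\le L$. The proviso on $\kappa_0$ is vacuous here, because row 2 with $\rho=0$ already forces $c\ge b$.

(b) By Theorem 5 and (3), all layers are effectively perturbed exactly when $q_l=e_l/2-d$ for all $l$. The normalization $\min_lq_l=0$ turns this into $d=-1/2$ and $q_l=(e_l+1)/2$. Solving (3) for $d_l$ gives (MPP).

(c) Stability of the given parameterization yields $a,c\ge1$, so $m\ge1$. The choice (MPP) has $a=1$ and all $s_l=0$. For it, (S) reduces to $c_l\ge e_l$ for $l\le L$, and Theorem 4 gives the equivalence. If $m=1$, the given parameterization also has $\min(a,b,c)=1$, so it already satisfies these inequalities. If $m>1$, Lemma A.5 gives $f(\xi;W_t)=O(n^{1-m})$. ∎

*Proof of Corollary 7.* Theorem 4 gives $m\ge1/2$. With equal $d_l$, (3) shows that $q_{L+1}$ is the smallest $q_l$, so it is zero. Hence $s_{L+1}=d-1/2\ge0$ and $s_l\ge d\ge1/2$ for $l\le L$. Apply Lemma A.5 and Theorem 5. ∎

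## Appendix B. Boundary cases and the denominator

Nothing in this appendix is needed for Theorem 6.

*Proof of Proposition 8.*

(a) Use the test routine with $\rho=\eta^2$. By (2) and (6), $\|v_0^l\|_F\asymp n^{-q_l-(b-c)}$ for $l\le L$, and $\|v_0^{L+1}\|_F\asymp n^{-1}$. Since $q_1=0$, we get $N_0\asymp n^{-\gamma}$ with $\gamma=\min(b-c,1)>0$. Thus

$$\|\varepsilon_0^l\|\asymp\rho\,n^{\gamma-(b-c)}\le\rho\quad(l\le L),\qquad\|\varepsilon_0^{L+1}\|\asymp\rho\,n^\gamma.$$

By (5) and (7) with $l=L+1$, the output at $\tilde W_0$ diverges.

(b) Take $b=c=2$, $c_l=e_l-1$ for $l\le L$, $d_l=1/2$ for all $l$, and $d=3/2$. Then $a=2$, $\min_lq_l=0$ and (S) holds, so the parameterization is stable. By Theorem 6(c), the choice (MPP) is not. ∎

*Proof of the claims in Remark 9.* Assume (MPP), $b,c\ge1$ and $c_l\ge e_l$ for $l\le L$.

*Some hypothesis is needed.* Take $L=1$, $\kappa_0=0$, the loss $\langle u,f\rangle$ and $\xi_0=0$. Then $v_0^1=0$, so the whole radius is spent on the last layer. The output changes by $\rho n|\phi(0)|$, and $\phi(0)\ne0$ for $\sigma$-gelu.

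*Positive offsets.* If all $\kappa_t>0$, then $1/N_t\le1/\kappa_t$. The proof of Lemma A.5 therefore applies to every routine, and it gives $N_t=O(1)$.

*Small learning rates.* Let $\kappa_t=0$ and $b\le c$, and set $\varepsilon_t=0$ if $v_t=0$. Fix $\rho$, a loss, a horizon $T$ and samples with nonzero inputs. Suppose that, for a small constant $\delta$, the weights $W_t$ are $\delta$-close and $\|W_t^{L+1}-W_0^{L+1}\|\le\delta n^{1-b}$.

Let $\chi_t$ be the loss derivative at $W_t$. Lemmas A.1 and A.2, at the input $\xi_t$ and with $p=n^{1-b}Z\chi_t$, give

$$N_t\ge\|v_t^1\|_F\gtrsim|\chi_t|.$$

The proof of Lemma A.5 uses $N_t$ only to bound $|\chi_t|/N_t$, so its induction step applies. The update has norm at most $C\eta$ in layers $l\le L$, and at most $C\eta n^{1-c}\le C\eta n^{1-b}$ in the last layer. Here $C$ may depend on $\rho$ but not on $\eta$. For $\eta\le\delta/(CT)$, the supposition therefore persists up to time $T$, and all iterates up to that time have bounded operator norms. ∎
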